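# Lipschitz lower bounds for Flow Matching with arbitrary conditional paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Wasserstein bound for Flow Matching is exponential in the time-integrated Lipschitz constant of a vector field. One may hope that well-designed conditional paths control this constant for every target that a Lipschitz flow can generate. We show that they do not. For any latent distribution and any conditional path, a common Lipschitz bound with integral $K$ on the mixtures of two targets forces the Rényi divergence of order $\alpha$ between the two generated laws to be at most $8\alpha K$. The constant $8$ is optimal. In particular, no construction has such a bound on the mixtures of two Gaussians with different covariances. We also exhibit smooth targets, all generated by vector fields with arbitrarily small Lipschitz constant, among which a generic one has a non-integrable Lipschitz constant under any given construction. Finally, approximating the vector field to accuracy $\varepsilon$ requires $K\gtrsim\log(1/\varepsilon)$, even with minibatch couplings. This order is sharp, and for Gaussian paths we determine the exact constant.

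## 1 Introduction

A continuous normalizing flow produces a sample by drawing a latent variable $Z\sim\mathbb U$ and solving
$$
\frac{d}{dt}\psi_t(x)=v_t(\psi_t(x)),\qquad \psi_0(x)=x. \tag{1}
$$
In Flow Matching (Lipman et al., 2023), one prescribes for each point $y$ a conditional path leading from $\mathbb U$ to $y$. Averaging these paths over the target distribution defines $v$, which can then be learned by least squares. Grönwall's lemma converts the regression error into a Wasserstein error at the price of a factor $\exp(\int_0^1\Gamma_t\,dt)$, where $\Gamma_t$ is a spatial Lipschitz constant.

Kunkel (2025) studies this factor for Gaussian conditional paths with a general variance function. She bounds $\int_0^1\Gamma_t\,dt$ for certain strongly log-concave targets and for smooth bounded perturbations of a Gaussian, and deduces a rate of convergence for ReLU networks. Her outlook raises three questions:

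- How far does the Lipschitz guarantee extend?
- How should the path be chosen?
- Can Lipschitz controlled networks succeed when the true field is not controlled?

A target can only have an integrable Lipschitz constant if some Lipschitz flow generates it. We show that Flow Matching meets a second obstruction, which no design of the conditional paths removes. Its cause is that the marginal law and the marginal flux depend linearly on the target.

Our basic example is the contaminated normal model of Tukey (1960),
$$
\mathcal T_\lambda=\big\{(1-w)\,\mathcal N(0,I_d)+w\,\mathcal N(0,\lambda I_d):\ w\in[0,1]\big\},\qquad\lambda>1 .
$$
Flows of the form (1) generate all its members with a common bound satisfying $\int_0^1\Gamma_t\,dt\le(d+1)\log\lambda$. Yet no Flow Matching construction has any common integrable bound on $\mathcal T_\lambda$. This follows from a sharp, dimension-free inequality between Lipschitz constants and Rényi divergences. In a slightly larger class, the failure occurs at individual targets, and indeed at generic ones.

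We then replace the true field by arbitrary approximations. On $\mathcal T_\lambda$, accuracy $\varepsilon$ forces a Grönwall factor that is polynomial in $1/\varepsilon$, for every construction. For Gaussian paths we compute the exponent exactly. When $\lambda$ is large it exceeds one, so that with Kunkel's schedule the Grönwall bound gives no polynomial rate on this one-parameter family.

**Further related work.** Upper bounds on the Lipschitz constant were obtained by Benton et al. (2024), Gao et al. (2024) and Stéphanovitch (2026), the last covering weakly log-concave targets with dimension-free one-sided constants. Tsimpos et al. (2025) optimize the time parametrization of a given flow. Chen et al. (2025) optimize an averaged Lipschitz criterion over scalar schedules, leaving nonlinear interpolants aside.

The earlier lower bounds known to us are of two kinds. The first kind concerns Gaussian paths. Examples are the uniform target in Kunkel (2025) and the measures of Brigati and Pedrotti (2024) whose log-Hessian stays unbounded along the heat flow. The second kind concerns targets that no well-conditioned map can generate, such as separated modes (Salmona et al., 2022) or compact support with a Gaussian latent law (Gao and Jiao, 2026). Our bounds hold for all conditional paths, on targets that flows generate easily. Tsimpos et al. (2026) study obstructions to a different property, straightness, for flows built from unpaired data.

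Two ingredients come from earlier work. Brigati and Pedrotti (2024) exploit that even a tiny mixture component creates a point where the posterior is balanced. Differentiating a divergence along two simultaneous evolutions is standard, see Chen et al. (2022) and Albergo et al. (2023). Our time-dependent smoothing is also similar in spirit to the shifted divergences of Feldman et al. (2018).

**Outline.** Section 2 defines the constructions we consider. Section 3 treats the true vector field and Section 4 its approximations. Section 5 discusses the scope of the results. The proofs are in Section 6 and Appendix A.

### 1.1 Some notations

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $D_x$ for the Jacobian. We abbreviate $\gamma_s=\mathcal N(0,sI_d)$ and denote its density by $g_s$. For distributions $P,Q$ we set $P^w=(1-w)P+wQ$. If they have densities $p,q$, the Rényi divergence of order $\alpha>1$ is
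$$
\mathsf D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}.
$$
Positive constants $c,C$ may change from line to line. Finally,
$$
\beta=\frac{\lambda+2}{\lambda-1}.
$$

## 2 Conditional paths and the Flow Matching objective

Fix a terminal noise level $\sigma_{\min}\in[0,1]$.

**Definition 1.** A *scheme* is a Markov kernel that assigns to each $y\in\mathbb R^d$ the law of a random absolutely continuous path $(X_t)_{t\in[0,1]}$ in $\mathbb R^d$, such that the law $\mathbb U$ of $X_0$ does not depend on $y$ and $X_1\sim\mathcal N(y,\sigma_{\min}^2I_d)$.

Kunkel (2025) works with $X_t=\mu_t(y)+\sigma_tZ$ and $Z\sim\gamma_1$. Definition 1 also admits non-Gaussian latent laws, matrix-valued or random schedules, and curved paths. A scheme may be tailored to the class of targets under study.

Given a target $P$, draw $Y\sim P$ and then the path. We always assume that the targets in question have finite energy $\mathbb E\int_0^1|\dot X_t|^2dt$. Let $P_t$ be the law of $X_t$ and put
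$$
v^P_t(x)=\mathbb E[\dot X_t\mid X_t=x].
$$
Up to an additive constant, the Flow Matching objective at a field $b$ equals
$$
\mathcal E_P(b)=\int_0^1\!\!\int|b_t-v_t^P|^2\,dP_t\,dt .
$$
The structural fact we use is that $P_t$ and the flux $v_t^PP_t$ are linear in $P$.

A *profile* is an integrable function $\Gamma\colon[0,1]\to[0,\infty)$, and its *budget* is $K=\int_0^1\Gamma_t\,dt$. Let $\mathcal L(\Gamma)$ be the set of Borel fields $b$ with $\operatorname{Lip}(b_t)\le\Gamma_t$ for almost every $t$. The error decomposition in Kunkel (2025, Section 2) assumes that the network class lies in some $\mathcal L(\Gamma)$. For the flow $\psi^b$ of a field $b$ in that class, it states
$$
\mathsf W_1\big(P,\operatorname{Law}(\psi_1^b(Z))\big)\le \mathsf W_1(P,P_1)+\sqrt{2e}\;e^{K}\,\mathcal E_P(b)^{1/2}. \tag{2}
$$
Since the network class is chosen without knowing $P$, one profile has to serve all candidate targets. We say that a scheme has a *Lipschitz guarantee with budget $K$* on a class of targets if there is a profile $\Gamma$ with that budget such that every $v^P$ has a version in $\mathcal L(\Gamma)$. Constant profiles are allowed, so our lower bounds also apply to Lipschitz constants that are uniform in time.

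## 3 Lipschitz constant of the true vector field

**Theorem 2.** *Consider any scheme and two targets $P,Q$ such that $P_1,Q_1$ have Lebesgue densities, which is automatic if $\sigma_{\min}>0$. If the scheme has a Lipschitz guarantee with budget $K$ on $\{P^w:w\in[0,1]\}$, then*
$$
\mathsf D_\alpha(Q_1\|P_1)\le8\alpha K\qquad\text{for all }\alpha>1 .
$$

A formal computation explains the mechanism. Let $r=\log(q_t/p_t)$ and $u=v_t^Q-v_t^P$, and let $\theta$ be the posterior probability of the component $Q$. By linearity $v_t^{P^w}=v_t^P+\theta u$, so
$$
D_xv_t^{P^w}=(1-\theta)D_xv_t^P+\theta D_xv_t^Q+\theta(1-\theta)\,u\,\nabla r^\top .
$$
At each point some weight $w$ gives $\theta=1/2$. Hence $|u||\nabla r|\le8\Gamma_t$ everywhere. But $u\cdot\nabla r$ also governs how fast the two laws become distinguishable:
$$
\frac d{dt}\int q_t^\alpha p_t^{1-\alpha}=\alpha(\alpha-1)\int (u\cdot\nabla r)\,q_t^\alpha p_t^{1-\alpha}.
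$$
The proof in Section 6 does not assume that the densities are smooth.

Theorem 2 solves two design problems exactly. The first also shows that the constant $8$ cannot be lowered.

**Corollary 3.**

1. *Let $\sigma_{\min}>0$. For the class of all distributions on a compact set of diameter $\Delta$, the smallest budget attained by any scheme is $\Delta^2/(16\sigma_{\min}^2)$.*
2. *Let $\mathcal G$ be a family of nondegenerate Gaussians. Some scheme has a Lipschitz guarantee on the mixtures of $\mathcal G$ if and only if the members of $\mathcal G$ have a common covariance and bounded means.*

The positive statements rest on the usual posterior covariance computation, as in Gao et al. (2024). The new content is that no other scheme does better. In particular, no scheme has a guarantee on $\mathcal T_\lambda$, however close $\lambda$ is to $1$.

To pass from classes to individual targets, let $\mathcal C_\lambda$ be the set of distributions with density
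$$
p(x)\propto e^{-\varphi(|x|^2/2)},\qquad \varphi\in C^\infty([0,\infty)),\quad\varphi(0)=0,\quad \lambda^{-1}\le\varphi'\le1 .
$$
The function $\varphi'$ of a mixture is a pointwise weighted mean of those of its components. Thus $\mathcal C_\lambda$ is convex and contains $\mathcal T_\lambda$. We equip it with locally uniform convergence of $\varphi$ and all its derivatives, which makes it completely metrizable. For flows, these targets are easy.

**Proposition 4.** *There is a profile $\Gamma$ with budget at most $(d+1)\log\lambda$ such that every $P\in\mathcal C_\lambda$ is the image of $\gamma_1$ under the time-one flow of a field in $\mathcal L(\Gamma)$. Moreover, $\sup_t\Gamma_t\to0$ as $\lambda\downarrow1$.*

For Flow Matching, the opposite holds at a generic target. Let $\Gamma_t(P)\in[0,\infty]$ be the smallest Lipschitz constant of a map that agrees with $v_t^P$ almost everywhere under $P_t$.

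**Theorem 5.** *For every $\lambda>1$ and every scheme,*
$$
\int_0^1\Gamma_t(P)\,dt=\infty
$$
*for all $P\in\mathcal C_\lambda$ outside a meagre set.*

This holds for fixed $\sigma_{\min}>0$, so it is not an effect of vanishing noise. A countable union of meagre sets is meagre. Hence a single target defeats any given sequence of schemes, for instance one scheme for each sample size.

## 4 Rate of approximation

Inequality (2) only needs a Lipschitz field close to $v^P$ in $L^2$. Such a field may ignore steep regions of small probability. For a given scheme we therefore study
$$
\mathsf A(K)=\inf_{\Gamma:\ \int\Gamma\le K}\ \sup_{P\in\mathcal T_\lambda}\ \inf_{b\in\mathcal L(\Gamma)}\mathcal E_P(b)^{1/2}.
$$
This is a lower bound for the worst-case error of every estimator whose values lie in a class with budget $K$, whatever the architecture and the sample size.

**Theorem 6.** *For every $\lambda>1$, every scheme and every $K\ge0$,*
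$$
\mathsf A(K)\ge\tfrac16\,(e\lambda)^{-d/2}\exp\big(-1600\,d\beta^2(K+1)\big).
$$

The rate in Kunkel (2025, Section 4) is obtained by keeping $e^K$ bounded while the regression error decays polynomially in $n$. On $\mathcal T_\lambda$, Theorem 6 shows that polynomial decay forces $e^K$ to grow polynomially, even if the scheme changes with $n$.

For Gaussian paths we find the exact exponent. Let $X_t=\mu_ty+\sigma_tZ$ with $Z\sim\gamma_1$. Assume that $\mu_t$ and $\sigma_t$ are monotone $C^1$ functions running from $0$ to $1$ and from $1$ to $\sigma_{\min}$, and that $a_t=(\mu_t^2+\sigma_t^2)^{1/2}>0$. Put
$$
\ell=\frac{\lambda+\sigma_{\min}^2}{1+\sigma_{\min}^2},\qquad J=\frac12\Big(\log\ell+\frac1\ell-1\Big),\qquad V=\int_0^1\Big|\frac{a_t'}{a_t}\Big|\,dt .
$$
Here $J$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,\ell))$.

**Theorem 7.** *For every such Gaussian scheme,*
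$$
\lim_{K\to\infty}\frac{\log\mathsf A(K)}K=-\frac1J .
$$
*Moreover, for all $K\ge0$ and with $C$ depending only on $d$ and $\lambda$,*
$$
\mathsf A(K)\ge\exp\Big(-\frac{K+V}J-V-C\sqrt{K+V+1}\Big). \tag{3}
$$
*The bound (3) remains true if $\mathcal L(\Gamma)$ is defined by one-sided Lipschitz constants.*

For $1<\lambda\le2$, both $1/J$ and $\beta^2$ have order $(\lambda-1)^{-2}$. In this range Theorem 6 is therefore sharp in $K$ and $\lambda$: no scheme improves the Gaussian exponent by more than a factor of order $d$.

For $\lambda\ge39$ we have $\ell\ge20$ and $J>1.02$. Then (3) gives
$$
\inf_{K\ge0}e^K\mathsf A(K)\ge c\,e^{-2V}.
$$
For the linear schedule, $V$ is bounded uniformly in $\sigma_{\min}$, so (2) cannot even yield uniform consistency on $\mathcal T_\lambda$. Kunkel's rate uses $\mu_t=t$ and $\sigma_t=\sigma_{\min}^t$. In that case $a_t^2$ is convex, and $a_t\ge1/(e\log\sigma_{\min}^{-1})$ for $\sigma_{\min}\le1/e$. Hence $V\le2\log\log\sigma_{\min}^{-1}+3$. If $\log\sigma_{\min}^{-1}$ has order $\log n$, the worst case of the right-hand side of (2) is at least $c(\log n)^{-4}$, for every network class.

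Minibatch couplings (Pooladian et al., 2023; Tong et al., 2024) are not linear in the target, but the obstruction reaches them as well. A *$k$-batch scheme* is a Markov kernel from batches $(y_1,\dots,y_k)$ to absolutely continuous paths, such that the law of $X_0$ does not depend on the batch and
$$
X_1\sim \frac1k\sum_{i=1}^k\mathcal N(y_i,\sigma_{\min}^2I_d).
$$
Drawing the batch i.i.d. from $P$ defines $P_t$, $v^P$ and $\mathsf A(K)$ as before.

For example, match the batch to $k$ independent standard Gaussian vectors by any rule, choose a pair uniformly, and interpolate linearly. In this example the moment condition below holds with $B=C\sqrt{\lambda d}$.

**Theorem 8.** *Let $\lambda\ge9$ and $B\ge1$. Consider a $k$-batch scheme with $\mathbb E\int_0^1|\dot X_t|^8dt\le B^8$ whenever the batch points are independent and each has law $\gamma_1$ or $\gamma_\lambda$. Then, with $c$ depending only on $d$ and $\lambda$,*
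$$
\mathsf A(K)\ge c\,(Bk)^{-11}e^{-9600\,dK}.
$$

With $K$ and $B$ bounded, the batch size must therefore grow polynomially in the inverse accuracy.

## 5 Limitations and outlook

Our results concern Lipschitz constants and the right-hand side of (2). They do not show that the actual Wasserstein error of a trained model is large. They show that a proof with bounded Grönwall factor is unavailable, already for the contaminated normal model.

The bounds for arbitrary schemes use two-sided Lipschitz constants, as does Kunkel (2025). We obtain a one-sided statement only for Gaussian paths. Section 4 uses a common profile, and Theorem 5 has no quantitative counterpart here. The numerical constants in Theorems 6 and 8 are not optimized, and we do not know whether the factor $d$ in their exponents is needed.

Paths that are themselves fitted to the target fall outside our definitions. The fields in Proposition 4 come from the exact optimal transport coupling and are of this type. It would be interesting to know how much dependence on the target is needed to recover a bounded Lipschitz constant.

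## 6 Proofs

### 6.1 Preparations

Consider two random absolutely continuous paths with finite energy and the same initial law. Let $P_t,Q_t$ be their marginals and $v^P_t,v^Q_t$ their velocity fields. For $\kappa>0$ define $M_t^\kappa$ and $v_t^\kappa$ by
$$
M_t^\kappa=P_t+\kappa Q_t,\qquad v_t^\kappa M_t^\kappa=v_t^PP_t+\kappa\,v_t^QQ_t .
$$
If both paths come from one scheme, linearity gives
$$
M_t^\kappa=(1+\kappa)(P^w)_t,\qquad v^\kappa=v^{P^w},\qquad w=\kappa/(1+\kappa). \tag{4}
$$

**Smoothing.** Fix $t$ and $\delta>0$. Let $(M,v)$ be one of the pairs $(P_t,v_t^P)$, $(Q_t,v_t^Q)$, $(M_t^\kappa,v_t^\kappa)$, and put $m=M*g_{\delta^2}$. Let $\mathbb E_x$ denote expectation for $X$ with law $g_{\delta^2}(x-y)M(dy)/m(x)$. Define
$$
\bar v(x)=\mathbb E_xv(X),\qquad T(x)=\delta^{-2}\,\mathbb E_x|X-\mathbb E_xX|^2 .
$$
Differentiating under the integral gives $\mathbb E_xX=x+\delta^2\nabla\log m$ and
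$$
D_x\bar v=\delta^{-2}\operatorname{Cov}_x(v(X),X),\qquad T=d+\delta^2\Delta\log m. \tag{5}
$$
Superscripts $P,Q,\kappa$ indicate the pair. Write
$$
p=P_t*g_{\delta^2},\quad q=Q_t*g_{\delta^2},\quad r=\log\frac qp,\quad u=\bar v^Q-\bar v^P,\quad\theta=\frac{\kappa q}{p+\kappa q}.
$$
Then $\bar v^\kappa=\bar v^P+\theta u$ and $\nabla\theta=\theta(1-\theta)\nabla r$. Together with the law of total variance, this yields
$$
D_x\bar v^\kappa=(1-\theta)D_x\bar v^P+\theta D_x\bar v^Q+\theta(1-\theta)\,u\,\nabla r^\top, \tag{6}
$$
$$
T^\kappa=(1-\theta)T^P+\theta T^Q+\theta(1-\theta)\,\delta^2|\nabla r|^2. \tag{7}
$$

**A truncated Rényi integral.** For $\alpha>1$ and $S\ge0$ let
$$
h(s)=\alpha(\alpha-1)e^{-\alpha|s-S|},
$$
and define $F$ by $z^2F''(z)=h(\log z)$ and $F(0)=F'(0)=0$. Then $F(z)=(ze^{-S})^\alpha$ for $z\le e^S$, and $F(z)\ge1$ for $z\ge e^S$. The weight $\nu=h(r)\,p$ therefore satisfies
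$$
\nu\le\alpha(\alpha-1)\,pF(q/p),\qquad \nu\le\alpha^2\min(p,q). \tag{8}
$$
By Jensen's inequality, $\bar v^P,\nabla\log p\in L^2(p)$ and $T^P\in L^1(p)$ for almost every $t$, and likewise for $Q$. By (8), all the $\nu$-integrals of these quantities below are finite. Each integration by parts uses only that an integrable, locally Lipschitz field with integrable divergence has total divergence zero.

The next two lemmas are proved in Appendix A.

**Lemma 9.** *Let $\delta=\delta_t$ be positive and absolutely continuous on $[0,1]$. Then $\Phi(t)=\int pF(q/p)\,dx$ is absolutely continuous, $\Phi(0)=e^{-\alpha S}$, and for almost every $t$*
$$
\Phi'(t)=\int\nu\,\big(u\cdot\nabla r-\delta_t\delta_t'\,|\nabla r|^2\big)\,dx .
$$

**Lemma 10.** *Let $p_\circ=g_{2+\sigma_{\min}^2}$ and $q_\circ=g_{\lambda+1+\sigma_{\min}^2}$. For all $S\ge0$,*
$$
\int_{\{q_\circ\ge e^Sp_\circ\}}p_\circ\ \ge\ (e\lambda)^{-d/2}e^{-\beta S}.
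$$

The following estimate underlies Theorems 5, 6 and 8. We let the smoothing scale grow at a rate proportional to $\Gamma_t$. The resulting dissipation in Lemma 9 absorbs the terms caused by irregular marginals.

**Lemma 11.** *Let $\Gamma$ be a profile with budget at most $K$. Suppose that for each $\rho\in\mathbb Z$ there is an integrable function $e_\rho$ such that, with $\kappa=e^{-\rho}$, for almost every $t$ some $\Gamma_t$-Lipschitz map $b$ satisfies*
$$
\int|b-v_t^\kappa|^2\,dM_t^\kappa\le e_\rho(t).
$$
*Put $\varepsilon_\rho^2=\int_0^1e_\rho(t)\,dt$, $p_*=P_1*g_1$ and $q_*=Q_1*g_1$. Then for all $\alpha\ge2$ and $S\ge0$,*
$$
\int_{\{q_*\ge e^Sp_*\}}p_*\ \le\ e^{400\,d\alpha^2(K+1)}\Big(e^{-\alpha S}+\sum_{\rho\in\mathbb Z}e^{-\alpha|\rho-S|}\varepsilon_\rho^2\Big).
$$

*Proof.* Replace $\Gamma$ by $\Gamma+1$, so that $\Gamma_t\ge1$ and the budget is at most $K+1$. Choose
$$
\delta_t=\exp\Big(-84\alpha^2\int_t^1\Gamma_s\,ds\Big).
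$$
Fix $t$. For $\kappa=e^{-\rho}$ and the corresponding map $b$, let $\xi_\rho(x)=\mathbb E_x^\kappa|v_t^\kappa(X)-b(X)|^2$. Then
$$
\int\xi_\rho\,p\le\int\xi_\rho\,(p+\kappa q)\le e_\rho(t).
$$
In the covariance in (5), subtract the constant $b(\mathbb E_x^\kappa X)$ from $v_t^\kappa(X)$. The Lipschitz bound and the Cauchy–Schwarz inequality give
$$
|\operatorname{div}\bar v^\kappa|\le\Gamma_tT^\kappa+\delta^{-1}\sqrt{\xi_\rho T^\kappa}\le2\Gamma_tT^\kappa+\delta^{-2}\xi_\rho. \tag{9}
$$

At a fixed point $x$, the trace of (6) is a quadratic polynomial in $\theta$ with leading coefficient $-u\cdot\nabla r$. Let $\rho_x$ be an integer nearest to $r(x)$. For $\rho\in\{\rho_x-2,\rho_x,\rho_x+2\}$, the three values $\theta=(1+e^{\rho-r})^{-1}$ differ pairwise by at least
$$
(1+e^{-5/2})^{-1}-(1+e^{-1/2})^{-1}>\tfrac14 .
$$
By Lagrange interpolation, $|u\cdot\nabla r|$ is at most $16$ times the sum of the three values $|\operatorname{div}\bar v^\kappa|$. With (7) and (9) we obtain
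$$
|u\cdot\nabla r|\le96\,\Gamma_t\Big(T^P+T^Q+\frac{\delta^2}4|\nabla r|^2\Big)+\frac{16}{\delta^2}\sum_{\rho:\,|\rho-r|\le3}\xi_\rho. \tag{10}
$$

For $m\in\{p,q\}$, integration by parts and completing the square give
$$
\int\nu\,\Delta\log m=-\int\nu\Big(|\nabla\log m|^2+\nabla\log\frac\nu m\cdot\nabla\log m\Big)\le\frac14\int\nu\,\Big|\nabla\log\frac\nu m\Big|^2 .
$$
Almost everywhere, $|\nabla\log(\nu/p)|\le\alpha|\nabla r|$ and $|\nabla\log(\nu/q)|\le(\alpha+1)|\nabla r|$. Since $\alpha^2+(\alpha+1)^2+1\le\frac72\alpha^2$, (5) implies
$$
\int\nu\Big(T^P+T^Q+\frac{\delta^2}4|\nabla r|^2\Big)\le2d\int\nu+\frac78\alpha^2\delta^2\int\nu|\nabla r|^2 .
$$

Insert this and (10) into Lemma 9. The terms containing $|\nabla r|^2$ cancel, because $\delta_t\delta_t'=84\alpha^2\Gamma_t\delta_t^2$. On $\{|\rho-r|\le3\}$ we have $h(r)\le\alpha^2e^{3\alpha}e^{-\alpha|\rho-S|}$. Using (8), we arrive at
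$$
\Phi'(t)\le192\,d\alpha^2\Gamma_t\Phi(t)+16\alpha^2e^{3\alpha}\delta_0^{-2}\sum_\rho e^{-\alpha|\rho-S|}e_\rho(t).
$$
Now $\delta_0^{-2}\le e^{168\alpha^2(K+1)}$ and $16\alpha^2e^{3\alpha}\le e^{40\alpha^2}$. Grönwall's lemma therefore bounds $\Phi(1)$ by the asserted right-hand side. Since $\delta_1=1$ and $F\ge1$ on $[e^S,\infty)$, the left-hand side is at most $\Phi(1)$. ∎

### 6.2 Proofs of Section 3

*Proof of Theorem 2.* The curve $P_t$ solves the continuity equation for $v^P\in\mathcal L(\Gamma)$. Choose $R$ with $\mathbb P(\sup_t|X_t|\le R)\ge1/2$. Then $|v_t^P(0)|\le2\mathbb E|\dot X_t|+R\Gamma_t$, which is integrable. For a field whose local supremum and Lipschitz norms are integrable in time, every narrowly continuous probability solution with integrable flux is transported by the flow (Ambrosio et al., 2008, Proposition 8.1.8). The flow from time $t$ to time $1$ is Lipschitz, so it maps null sets to null sets. Since $P_1$ has a density, so does $P_t$. The same holds for $Q_t$.

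We use a constant $\delta$. For almost every $t$, the fields $v_t^P$, $v_t^Q$ and $v_t^\kappa$ with rational $\kappa$ are all $\Gamma_t$-Lipschitz, by (4). For any of them, let $\pi_x$ be the law of $(X-x)/\delta$ under $\mathbb E_x$, and put
$$
\omega(x)=\int(1+|\zeta|^2)\,|\pi_x-\gamma_1|(d\zeta).
$$
The map $G(\zeta)=v(x+\delta\zeta)/\delta$ is $\Gamma_t$-Lipschitz, and (5) reads
$$
D_x\bar v(x)=\frac12\iint\big(G(\zeta)-G(\zeta')\big)(\zeta-\zeta')^\top\pi_x(d\zeta)\,\pi_x(d\zeta').
$$
With $\gamma_1$ in place of $\pi_x$, Gaussian integration by parts turns the right-hand side into the mean Jacobian of $G$, whose norm is at most $\Gamma_t$. By symmetry, the error of this replacement is at most
$$
2\Gamma_t\iint|\zeta|^2\,\big|\pi_x\otimes\pi_x-\gamma_1\otimes\gamma_1\big|\le2d\,\Gamma_t\,\omega(x).
$$
Here we wrote the difference of measures as $(\pi_x-\gamma_1)\otimes\pi_x+\gamma_1\otimes(\pi_x-\gamma_1)$. Hence $\|D_x\bar v\|\le\Gamma_t(1+2d\omega)$. By continuity this extends to all $\kappa>0$.

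At a given $x$, choose $\kappa=p(x)/q(x)$. Then $\theta=1/2$ and $\omega^\kappa\le(\omega^P+\omega^Q)/2$, so (6) gives
$$
|u||\nabla r|\le8\Gamma_t\big(1+d(\omega^P+\omega^Q)\big).
$$
If $f$ is the density of $P_t$, then
$$
\int p\,\omega^P=\iint(1+|\zeta|^2)\,|f(x+\delta\zeta)-p(x)|\,dx\,\gamma_1(d\zeta).
$$
This is at most $2(d+1)$, and it tends to zero as $\delta\to0$ by continuity of translations in $L^1$. The same holds for $\int q\,\omega^Q$. Lemma 9, (8), Grönwall's lemma and dominated convergence in $t$ now give
$$
\limsup_{\delta\to0}\Phi(1)\le e^{-\alpha S}e^{8\alpha(\alpha-1)K}.
$$
The function $H(p,q)=pF(q/p)$ has bounded gradient (see the proof of Lemma 9), so it extends to a Lipschitz function on $[0,\infty)^2$. Therefore $\Phi(1)\to\int H(p_1,q_1)$, where $p_1,q_1$ are the densities of $P_1,Q_1$. As $S\to\infty$, the function $e^{\alpha S}H(p,q)$ increases to $q^\alpha p^{1-\alpha}$, with value $\infty$ if $p=0<q$. Monotone convergence completes the proof. ∎

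*Proof of Corollary 3.* (1) For $P=\delta_y$ and $Q=\delta_{y'}$ we have $\mathsf D_\alpha(Q_1\|P_1)=\alpha|y-y'|^2/(2\sigma_{\min}^2)$. Theorem 2 gives $K\ge K_0:=\Delta^2/(16\sigma_{\min}^2)$.

Conversely, take $X_t=e^{K_0(1-t^2)}(ty+\sigma_{\min}Z)$ with $Z\sim\gamma_1$. Then
$$
D_xv_t^P(x)=-2K_0t\,I_d+t\,\sigma_{\min}^{-2}\operatorname{Cov}(Y\mid X_t=x).
$$
The eigenvalues of the covariance lie in $[0,\Delta^2/4]$. Thus $\|D_xv_t^P\|\le2K_0t$, which integrates to $K_0$.

(2) Suppose two members have different covariances. After possibly exchanging them, some linear functional has larger variance under $Q_1$ than under $P_1$. Then $\mathsf D_\alpha(Q_1\|P_1)=\infty$ for large $\alpha$, and Theorem 2 excludes a guarantee. For a common covariance $\Sigma$ and means $m,m'$, the divergence equals
$$
\frac\alpha2\big|(\Sigma+\sigma_{\min}^2I_d)^{-1/2}(m-m')\big|^2,
$$
so a guarantee forces bounded means.

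Conversely, write $Y=W+\Sigma^{1/2}Z'$ with $W$ bounded and $Z'\sim\gamma_1$ independent of $W$. Take $X_t=tY+\sigma_tZ$ with $\sigma_t=1-t+t\sigma_{\min}$. The matrices $C_t=t^2\Sigma+\sigma_t^2I_d$ are uniformly positive definite. With $B_t=\frac12C_t'C_t^{-1}$, Gaussian conditioning gives
$$
v_t^P(x)=B_tx+(I_d-tB_t)\,\mathbb E[W\mid X_t=x].
$$
The conditional mean has Jacobian $t\operatorname{Cov}(W\mid X_t=x)C_t^{-1}$, which is uniformly bounded. ∎

*Proof of Proposition 4.* Let $f_0$ and $f$ be the densities of $|X|$ under $\gamma_1$ and under $P$. Let $\tau$ be the increasing map that transports $f_0$ to $f$. The likelihood ratio of $P$ to $\gamma_1$ is nondecreasing in the radius, and that of $P$ to $\gamma_\lambda$ is nonincreasing. Hence $s\le\tau(s)\le\sqrt\lambda\,s$. Define
$$
G(s)=\frac12\int_0^\infty(1+y)^{d/2-1}e^{-s^2y/2}\,dy .
$$
Substituting the radius $s\sqrt{1+y}$ and using the bounds on $\varphi'$ gives
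$$
\frac{\int_s^\infty f_0}{f_0(s)}=sG(s),\qquad sG(s)\le\frac{\int_s^\infty f}{f(s)}\le sG(s/\sqrt\lambda).
$$
Since $\int_{\tau(s)}^\infty f=\int_s^\infty f_0$ and $\tau'(s)=f_0(s)/f(\tau(s))$, it follows that
$$
\frac{\tau\,G(\tau)}{s\,G(s)}\le\tau'(s)\le\frac{\tau\,G(\tau/\sqrt\lambda)}{s\,G(s)} .
$$
The function $G$ is decreasing, and rescaling $y$ shows that $G(s/\sqrt\lambda)\le\lambda^{d/2}G(s)$. Thus $\tau'(s)$ and $\tau(s)/s$ both lie between $L_-=\lambda^{-d/2}$ and $L_+=\lambda^{(d+1)/2}$. They are the eigenvalues of the symmetric Jacobian of $\Psi(x)=\tau(|x|)\,x/|x|$, which transports $\gamma_1$ to $P$.

The displacement interpolation $\psi_t=(1-t)\operatorname{id}+t\Psi$ of McCann (1997) is the flow of $b_t=(\Psi-\operatorname{id})\circ\psi_t^{-1}$. The Jacobian of $b_t$ is symmetric, with eigenvalues $(L-1)/(1-t+tL)$ for $L\in[L_-,L_+]$. This expression increases in $L$, so we may take
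$$
\Gamma_t=\frac{L_+-1}{1-t+tL_+}+\frac{1-L_-}{1-t+tL_-}.
$$
Its integral is $\log(L_+/L_-)\le(d+1)\log\lambda$, and it tends to zero uniformly as $\lambda\downarrow1$. ∎

*Proof of Theorem 5.* Put $Q=\gamma_\lambda$. Every $P\in\mathcal C_\lambda$ satisfies $0<dP/dQ\le\lambda^{d/2}$.

*Step 1: lower semicontinuity.* By the Arzelà–Ascoli theorem, $\Gamma_t(P)\le L$ holds exactly when
$$
\inf_b\int\min(1,|b-v_t^P|)\,dP_t=0,
$$
where $b$ ranges over a countable set of $L$-Lipschitz maps that is dense for locally uniform convergence. So $t\mapsto\Gamma_t(P)$ is measurable.

Let $P^{(n)}\to P$ in $\mathcal C_\lambda$. Then $f_n=dP^{(n)}/dQ$ converges pointwise and boundedly to $dP/dQ$. Realize the scheme with $Y\sim Q$. For almost every $t$, conditional dominated convergence gives
$$
v_t^{P^{(n)}}(X_t)=\frac{\mathbb E[f_n(Y)\dot X_t\mid X_t]}{\mathbb E[f_n(Y)\mid X_t]}\longrightarrow v_t^P(X_t)\quad\text{almost surely}.
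$$
All marginals involved are equivalent to $Q_t$. The Arzelà–Ascoli theorem thus yields
$$
\Gamma_t(P)\le\liminf_n\Gamma_t(P^{(n)}). \tag{11}
$$
By Fatou's lemma, $\Lambda(P)=\int_0^1\Gamma_t(P)\,dt$ is lower semicontinuous.

*Step 2: an almost common profile.* Suppose that $\{\Lambda<\infty\}$ is not meagre. Then some closed sublevel set of $\Lambda$ contains a nonempty open set $O$. Put $N=\sup_O\Lambda<\infty$ and $\eta=1/(12800\,d\beta)$. The set $O\cap\{\Lambda>N-\eta\}$ is open and nonempty. Targets with $\varphi'=1$ outside a compact set are dense, as one sees by multiplying $\varphi'-1$ by a smooth cutoff. Fix such a target $P$ in this open set.

Let $w_\rho=(1+e^\rho)^{-1}$. Then $P^{w_\rho}\to P$ in $\mathcal C_\lambda$ as $\rho\to\infty$. For large $\rho$ we therefore have $\Lambda(P^{w_\rho})\le\Lambda(P)+\eta$. By (11) and dominated convergence,
$$
\int_0^1\big(\Gamma_t(P)-\Gamma_t(P^{w_\rho})\big)_+dt\to0.
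$$
Hence there is an integer $\rho_0\ge1$ such that
$$
\int_0^1\big(\Gamma_t(P^{w_\rho})-\Gamma_t(P)\big)_+dt\le2\eta\qquad\text{for all integers }\rho\ge\rho_0 .
$$
For an integer $S\ge\rho_0$, the profile
$$
\Gamma_t=\Gamma_t(P)+\sum_{\rho=\rho_0}^{2S}\big(\Gamma_t(P^{w_\rho})-\Gamma_t(P)\big)_+
$$
has budget at most $N+4\eta S$.

*Step 3: contradiction.* Apply Lemma 11 with this profile and $\alpha=2\beta$. By (4), we may take $\varepsilon_\rho=0$ for $\rho_0\le\rho\le2S$. For the other $\rho$, take $b=0$. Finite energy gives $\varepsilon_\rho^2\le C(1+e^{-\rho})$, so
$$
\sum_\rho e^{-\alpha|\rho-S|}\varepsilon_\rho^2\le Ce^{-\alpha S},
$$
with $C$ independent of $S$.

The density of $P$ lies between two positive multiples of $g_1$. Thus $p_*$ lies between two positive multiples of $p_\circ$, while $q_*=q_\circ$. Lemmas 10 and 11 give
$$
c\,e^{-\beta S}\le C\exp\big(6400\,d\beta^2\eta S-2\beta S\big)=Ce^{-3\beta S/2}.
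$$
This is false for large $S$. ∎

### 6.3 Proofs of Section 4

*Proof of Theorem 6.* Let $\varepsilon>\mathsf A(K)$, $P=\gamma_1$ and $Q=\gamma_\lambda$. By (4), Lemma 11 applies with $\varepsilon_\rho^2\le(1+e^{-\rho})\varepsilon^2$. Take $\alpha=2\beta\ge2$. For $S\ge0$,
$$
\sum_\rho e^{-\alpha|\rho-S|}(1+e^{-\rho})\le2\sum_\rho e^{-|\rho-S|}\le7 .
$$
Put $c_0=(e\lambda)^{-d/2}$ and $E=e^{1600d\beta^2(K+1)}$. Lemmas 10 and 11 give
$$
c_0e^{-\beta S}\le E\,(e^{-2\beta S}+7\varepsilon^2).
$$
Choosing $e^{-\beta S}=c_0/(2E)$ yields $\varepsilon^2\ge c_0^2/(28E^2)$. ∎

*Proof of Theorem 7.* Put
$$
\ell_t=1+(\lambda-1)\frac{\mu_t^2}{a_t^2},\qquad z_t=1-\frac1{\ell_t},\qquad j_t=\frac{\ell_t'}{2\ell_t}.
$$
The function $\ell_t$ is nondecreasing from $1$ to $\ell$. Hence $j_t\ge0$ and $\int_0^1j_tz_t\,dt=J$.

The targets $\gamma_1$ and $\gamma_\lambda$ have velocities $(a_t'/a_t)x$ and $(a_t'/a_t+j_t)x$. Under the mixture with odds $\kappa=w/(1-w)$, the variable $y=X_t/a_t$ has density $f=(1-w)g_1+wg_{\ell_t}$, and
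$$
v_t(a_ty)=a_t'\,y+a_tj_t\,\theta(|y|)\,y,\qquad\log\frac{\theta(s)}{1-\theta(s)}=\log\kappa-\frac d2\log\ell_t+\frac{z_ts^2}2. \tag{12}
$$
We regard radial densities as functions of the radius.

*Upper bound.* For $R\ge1$, define $b$ by replacing $\theta(|y|)$ with $\theta(\min(|y|,R))$ in (12). If $w\in\{0,1\}$, then $\theta$ is constant and $b=v$. In all cases
$$
\operatorname{Lip}(b_t)\le|a_t'/a_t|+j_t\,(1+z_tR^2/4).
$$
This profile does not depend on $w$ and has budget $V+\frac12\log\ell+JR^2/4$.

For $s>R$ we have
$$
(\theta(s)-\theta(R))^2\le1-\theta(R),\qquad f(s)\le f(R)\,e^{-(s^2-R^2)/(2\lambda)}.
$$
Also $(1-\theta(R))f(R)\le g_1(R)$. Therefore
$$
\mathcal E_{P^w}(b)\le g_1(R)\int_0^1a_t^2j_t^2\,dt\int_{|y|>R}|y|^2e^{-(|y|^2-R^2)/(2\lambda)}dy\le C'R^de^{-R^2/2},
$$
with $C'$ independent of $w$ and $R$. This proves $\limsup_{K\to\infty}K^{-1}\log\mathsf A(K)\le-1/J$.

*Lower bound.* Let $\Gamma$ have budget at most $K$, and define $R\ge2$ by
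$$
JR^2/4=K+V+1+J.
$$
Consider a time $t$ with $z_t\ge1/R$. Call $\kappa$ *critical at $t$* if $\theta(R_0)=1/2$ for some $R_0\in[R,R+1]$. By (12), the critical values of $\log\kappa$ form an interval of length at least $1$ inside
$$
I=\Big[-\frac{(R+1)^2}2,\ \frac d2\log\lambda\Big].
$$

Let $\kappa$ be critical and $s\in[R_0,R_0+R^{-2}]$. The log-odds in (12) then lie in $[0,2/R]$. So $|\theta(s)-\frac12|\le1/(2R)$, and $\theta(1-\theta)s^2\ge(R^2-1)/4$. For $b\in\mathcal L(\Gamma)$ and a unit vector $\mathbf e$, the function
$$
s\mapsto \mathbf e\cdot(v_t-b_t)(a_ts\mathbf e)/a_t
$$
therefore has difference quotients at least
$$
\Xi_t=j_tz_t\frac{R^2-1}4-\Gamma_t-\Big|\frac{a_t'}{a_t}\Big|
$$
on this interval. Only the one-sided Lipschitz bound for $b_t$ is used here. The integral of the square of this function over the interval is thus at least $(\Xi_t)_+^2R^{-6}/12$.

On the corresponding shell, $f\ge(1+\lambda^{d/2})^{-1}g_1(R+2)$. Moreover $a_t\ge e^{-V}$. Integrating over $\mathbf e$ gives
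$$
\|v_t-b_t\|_{L^2((P^w)_t)}\ge c\,e^{-V}R^{-3}e^{-(R+2)^2/4}\,(\Xi_t)_+ . \tag{13}
$$

The excluded times contribute little to $J$:
$$
\int_{\{z_t<1/R\}}j_tz_t\,dt\le\int_0^{1/R}\frac{z\,dz}{2(1-z)}\le\frac1{2R^2}.
$$
Consequently
$$
\int_{\{z_t\ge1/R\}}\Xi_t\,dt\ge\frac{J(R^2-1)}4-\frac18-K-V\ge\frac12 .
$$
By the Cauchy–Schwarz inequality, $\mathcal E_{P^w}(b)^{1/2}$ is at least the integral of the right-hand side of (13) over the times at which $\kappa$ is critical. This integral does not depend on $b$. Averaging it over $\log\kappa\in I$, an interval of length at most $CR^2$, gives
$$
\mathsf A(K)\ge c\,e^{-V}R^{-5}e^{-(R+2)^2/4}.
$$
Since $\ell\ge(\lambda+1)/2$, the number $J$ is bounded below in terms of $\lambda$. Inserting the definition of $R$ proves (3), and the limit follows. ∎

*Proof of Theorem 8.* Let $\mathbb A_i$ be the path law when a uniformly chosen set of $i$ batch points is drawn from $\gamma_\lambda$ and the others from $\gamma_1$. We apply Lemma 11 to the pair $\mathbb A_0,\mathbb A_1$. They have the same initial law, and $p_*=p_\circ$, $q_*\ge q_\circ/k$.

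Let $\varepsilon>\mathsf A(K)$. For $\kappa=e^{-\rho}\le1$, choose $w$ with $kw/(1-w)=\kappa$. The path law under the target $P^w=(1-w)\gamma_1+w\gamma_\lambda$, divided by $(1-w)^k$, equals
$$
\mathbb A_0+\kappa\mathbb A_1+\mathbb A',\qquad\mathbb A'=\sum_{i\ge2}\binom ki\Big(\frac\kappa k\Big)^i\mathbb A_i .
$$
Its total mass is at most $e$, and $\mathbb A'$ has mass at most $e^\kappa-1-\kappa\le\kappa^2$.

Let $M$ and $M'$ be the measures on $[0,1]\times\mathbb R^d$ obtained by integrating the marginals of $\mathbb A_0+\kappa\mathbb A_1$ and of $\mathbb A'$ over time. Let $v'$ be the velocity field of $\mathbb A'$, and put $\vartheta=dM'/d(M+M')$. Then
$$
v^{P^w}-v^\kappa=\vartheta\,(v'-v^\kappa).
$$
The measure $\vartheta M=(1-\vartheta)M'$ is dominated by both $M$ and $M'$, and has mass at most $\kappa^2$. Jensen's inequality gives $\int|v'|^8dM'\le B^8$ and $\int|v^\kappa|^8dM\le2B^8$. By Hölder's inequality,
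$$
\int|v^{P^w}-v^\kappa|^2dM\le2\int\big(|v'|^2+|v^\kappa|^2\big)\,\vartheta\,dM\le5B^2\kappa^{3/2}.
$$
A field $b$ with $\mathcal E_{P^w}(b)\le\varepsilon^2$ satisfies $\int|b-v^{P^w}|^2dM\le e\varepsilon^2$. So we may take
$$
\varepsilon_\rho^2\le6\varepsilon^2+10B^2e^{-3\rho/2}.
$$
For $\rho<0$ the same bound holds with $b=0$, whose squared error is at most $(1+\kappa)B^2$.

Since $\lambda\ge9$, we have $\beta\le11/8$. Use Lemma 10 at level $S+\log k$ and Lemma 11 with $\alpha=2$. With $c_0=(e\lambda)^{-d/2}$, $E=e^{1600d(K+1)}$ and an absolute constant $C\ge1$, this gives
$$
c_0\,k^{-11/8}e^{-11S/8}\le CE\,\big(B^2e^{-3S/2}+\varepsilon^2\big).
$$
Choose $e^{S/8}=2CEB^2k^{11/8}/c_0$. The left-hand side then equals $2CEB^2e^{-3S/2}$. Hence
$$
\varepsilon\ge Be^{-3S/4}\ge c\,(Bk)^{-11}E^{-6}.\qquad∎
$$

## Appendix A. Proofs of the helper results

*Proof of Lemma 9.* At $t=0$ we have $p=q$, so $\Phi(0)=F(1)=e^{-\alpha S}$.

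Put $z=q/p$. The partial derivatives of $H(p,q)=pF(q/p)$ are
$$
H_q=F'(z)=\int_{-\infty}^{\log z}h(s)e^{-s}\,ds,\qquad H_p=F(z)-zF'(z)=-\int_{-\infty}^{\log z}h(s)\,ds .
$$
Both are bounded, because $\alpha>1$.

For fixed $x$, the function $t\mapsto p=\mathbb E\,g_{\delta_t^2}(x-X_t)$ is positive and absolutely continuous, with
$$
\partial_tp=-\operatorname{div}\big(p\,(\bar v^P-\delta_t\delta_t'\nabla\log p)\big).
$$
Moreover $\int|\partial_tp|\,dx\le C(\mathbb E|\dot X_t|+|\delta_t'|)/\delta_t$, which is integrable in $t$. The same holds for $q$. By the chain rule and Fubini's theorem, $\Phi$ is absolutely continuous and
$$
\Phi'=\int(H_p\,\partial_tp+H_q\,\partial_tq)\,dx .
$$
The spatial gradients satisfy $q\nabla H_q=\nu\nabla r$ and $p\nabla H_p=-\nu\nabla r$. Integrating by parts gives
$$
\Phi'=\int\nu\,\nabla r\cdot\big(\bar v^Q-\bar v^P-\delta_t\delta_t'(\nabla\log q-\nabla\log p)\big)\,dx,
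$$
which is the claim. ∎

*Proof of Lemma 10.* Let $l=(\lambda+1+\sigma_{\min}^2)/(2+\sigma_{\min}^2)\in(1,\lambda]$ be the variance ratio, and put $\beta'=l/(l-1)\le\beta$. The inequality $q_\circ(x)\ge e^Sp_\circ(x)$ is equivalent to
$$
\frac{|x|^2}{2+\sigma_{\min}^2}\ge2\beta'\Big(S+\frac d2\log l\Big).
$$
Under $p_\circ$, the left-hand side has the $\chi_d^2$ distribution. Since $d\ge2$, we have $\mathbb P(\chi_d^2\ge s)\ge\mathbb P(\chi_2^2\ge s)=e^{-s/2}$. The event therefore has probability at least $e^{-\beta'S}l^{-\beta'd/2}$. Finally,
$$
\beta'\log l=\log l+\frac{\log l}{l-1}\le\log\lambda+1.\qquad∎
$$
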